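# Learning Peer Effects from One Network without Faithfulness or a Known Causal Order: Exact Linear Gaussian Rates and Bounds for Finite Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational independence tests serve causal discovery, where a faithfulness assumption turns their answers into causal conclusions. We ask how accurately peer effects can be learned from one network of $n$ nodes without that assumption and without knowing the causal order. Our models are acyclic, have $p\ge2$ attributes per node, let nodes respond to direct neighbors, and allow hidden confounding within nodes only.

For linear Gaussian models with bounded parameters and attributes of dimension at least two, on bounded-degree networks with no clique component, the minimax error has exact order $n^{-1/(4\lfloor p/2\rfloor)}$. A known order gives $n^{-1/2}$.

We then allow arbitrary aggregation functions on finite attributes, with probabilities bounded below and mechanisms shared by nodes of equal degree. On bounded-degree networks with no clique or star component, we prove the uniform rate $n^{-1/2^{\lfloor p/2\rfloor+1}}$. It is optimal for $p\le5$ when the alphabets are large enough and the probability bound is small enough. In the same setting, we give a finite-sample test for peer influence with the optimal detection boundary $n^{-1/4}$ for every $p$.

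## 1 Introduction

Deciding what influences what is a basic goal in the study of networks. The data are often a single snapshot, with no record of which attribute was determined first.

**Example 1.** *A school records friendships, together with each student's stress, smoking, sleep and exercise. Does the stress of a student's friends change her smoking, or does their smoking change her stress? How large must the school be to tell?*

The established approach tests independence between relational variables and passes the answers to a discovery algorithm. Ahsan et al. [2022] built their non-parametric test with this use in mind, so that discovery could proceed when the aggregation function is unknown. The approach has three limitations. First, the guarantees of the discovery algorithms presume that the test never errs. Second, they presume faithfulness, which forbids causal effects from cancelling. Third, they do not say how the error depends on the size of the network.

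For i.i.d. data these limitations are fundamental. Even under faithfulness, near cancellations rule out uniformly consistent inference when the causal order is unknown [Robins et al., 2003].

We show that peer effects in acyclic models without confounding across nodes behave differently. Near cancellations occur, but only to a bounded order, and this order sets the statistical rate. Under the assumptions of Section 3, our contributions are:

1. the exact minimax rate for linear Gaussian models with any number of vector attributes;
2. a uniform polynomial rate for finite attributes with unknown aggregation, and a lower bound for rich enough classes that matches it up to five attributes;
3. a rate-optimal test for the influence of a finite attribute.

The exact exponent for six or more finite attributes remains open.

## 2 Related Work

Kernel tests for relational independence were developed by Lee and Honavar [2017] and Ahsan et al. [2022]. Maier et al. [2013] gave a sound and complete discovery algorithm, and Negro et al. [2025] extended it to latent confounders. Both guarantees assume faithfulness and an independence oracle. Lee and Honavar [2019] study robustness to test errors. The idea that dependence between nodes two hops apart reveals direction is due to Maier et al. [2013] and was developed by Arbour et al. [2016]. Guo et al. [2023] exploit a related asymmetry in exchangeable data. Ejaz and Bareinboim [2026] study relational structural causal models with shared, permutation-invariant mechanisms. We know of no minimax rate for an unknown order in this literature.

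For i.i.d. data, uniform consistency is obtained by strengthening faithfulness or variants of it [Zhang and Spirtes, 2003, Spirtes and Zhang, 2014]. Strong faithfulness excludes a substantial set of models [Uhler et al., 2013]. Methods based on non-Gaussianity or nonlinearity also degrade near unidentifiable models, as the survey of Ni [2026] explains. Our bounds need no separation from such models.

Bramoullé et al. [2009] identify linear peer effects from the linear independence of $I$, $W$ and $W^2$, given known exogenous covariates. We use a quantitative form of their condition. Exponents that deteriorate with model size also occur for finite mixtures [Heinrich and Kahn, 2018].

Two ideas in our proofs come from elsewhere. The lower bound uses the sensitivity of algebraic Riccati equations with eigenvalues on the imaginary axis [Lancaster and Rodman, 1995]. The Hellinger argument in Lemma 3 is akin to the cut-and-paste lemma of Bar-Yossef et al. [2004].

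## 3 Problem Definition

Let $G$ be a simple undirected graph with $n$ nodes, adjacency matrix $A$ and neighborhoods $\mathcal N(v)$. Node $v$ has a record $x_v=(x_v^1,\dots,x_v^p)$. The relational variable $\sigma(v)$ is the multiset of records of its neighbors. Throughout,
$$p\ge2,\qquad r=\lfloor p/2\rfloor .$$

**Definition 1 (Relational Model).** A relational model $k$ gives each node a conditional density $k_v(x_v\mid\sigma(v))$, called its *mechanism*. We require an order of the attributes, common to all nodes, such that the marginal $k_v^{\le t}$ of the first $t$ attributes depends only on the first $t-1$ attributes of the neighbors. The law of the data is $P_k(x)=\prod_v k_v(x_v\mid\sigma(v))$.

This is the law obtained when each attribute of $v$ is a function of the neighbors' earlier attributes and a private noise $\xi_v$, with independent noises across nodes [Tian and Pearl, 2002]. One noise may drive all attributes of a node, so arbitrary confounding within nodes is allowed.

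The mechanism $k_v(\cdot\mid y)$ is the law of $x_v$ under the intervention that sets the neighbors' records to $y$. It is our target. We observe $G$ and one draw from $P_k$, and we do not know the order.

The linear setting is as follows.

**A 1.** Each attribute lies in $\mathbb R^m$, and
$$x_v=\Gamma\sum_wW_{vw}x_w+\xi_v,\qquad \xi_v\ \text{i.i.d. } N(0,\Omega^{-1}).$$
The matrix $\Gamma$ of peer effects is strictly block lower triangular in some order. For a fixed $L>1$, we have $\|\Gamma\|\le L$ and $L^{-1}I\preceq\Omega\preceq LI$.

**A 2.** The known weight matrix $W$ is symmetric, $\operatorname{tr}W^{4p}\le L_0n$, and for all $q\in\mathbb R^3$,
$$\|q_0I+q_1W+q_2W^2\|_F^2\ge n|q|^2/L_0 .$$

The choice $W=A$ gives the sum aggregate. It satisfies A2 whenever $G$ has bounded degree and no component is a clique (Appendix A.3). An isolated node counts as a clique.

The non-parametric setting places no restriction on how neighbors are aggregated.

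**A 3.** Each attribute has a finite alphabet with at least two letters, and $\mathcal X$ is the set of records. Nodes of equal degree have the same mechanism. All probabilities $k_v(x\mid y)$ are at least a fixed $\tau\in(0,1/|\mathcal X|)$.

**A 4.** All degrees are at most $\Delta$, and no component of $G$ is a clique or a star.

**Definition 2 (Influence).** Under A3, $I_v(k,\ell)$ is the largest change in a probability $k_v(x\mid y)$ caused by changing attribute $\ell$ of one neighbor. The influence of $\ell$ is $I(k,\ell)=n^{-1}\sum_vI_v(k,\ell)$.

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the fixed quantities in the relevant assumptions. They never depend on $n$.

## 4 Relational Causal Discovery without Faithfulness

We first treat linear models, then arbitrary aggregation, and then testing. Proofs are deferred to the Appendix.

### 4.1 Linear Relational Models

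Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $W$. In its eigenbasis, the data become independent centered Gaussian vectors $z_i$ with precision matrices $\Theta(\lambda_i)$, where
$$\Theta(\lambda)=(I-\lambda\Gamma)^\top\Omega(I-\lambda\Gamma)=\Theta_0+\lambda\Theta_1+\lambda^2\Theta_2 .$$
Our estimator $\hat\Gamma$ maximizes the likelihood of the $z_i$ with $|\lambda_i|\le R$ over all models in A1. Here $R$ is a large constant.

**Theorem 1.** *Under A1 and A2,*
$$\sup_{\Gamma,\Omega}\mathbb E\|\hat\Gamma-\Gamma\|\le Cn^{-1/(4r)} .$$
*If $m\ge2$, every estimator has worst-case expected error at least $cn^{-1/(4r)}$, even when the order is known to be one of two. If the order is known, maximizing within that order gives error at most $Cn^{-1/2}$.*

The coefficients $\Theta_j$ can be estimated at rate $n^{-1/2}$. The substance of the theorem is that they determine $\Gamma$ with Hölder exponent exactly $1/(2r)$.

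Reversing a weak effect of size $\varepsilon$ leaves a trace of size $\varepsilon^2$ between nodes with a common neighbor. Further attributes can relay information across edges and cancel that trace. We construct two chains of $r$ attributes that reduce it to $\varepsilon^{2r}$. The two resulting models disagree about which chain influences the other. To prove that no model cancels more, we study $\Theta(\lambda)$ at $\lambda$ of order $1/\varepsilon$, whether or not the network has such eigenvalues.

For scalar attributes and $p\ge4$, splitting each two-dimensional attribute in two gives the lower bound $cn^{-1/(4\lfloor p/4\rfloor)}$. The exponent is then of order $1/p$, but we do not determine it exactly.

### 4.2 Non-parametric Relational Models

Let $\hat k$ maximize $P_k(x)$ over all orders and all models in A3. We measure error by $d(k,k')=n^{-1}\sum_v\|k_v-k'_v\|_\infty$.

**Theorem 2.** *Under A3 and A4,*
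$$\sup_k\mathbb E\,d(\hat k,k)\le Cn^{-1/2^{r+1}} .$$
*If each alphabet has at least $(8r+1)^2$ letters and $\tau$ is small enough in terms of the alphabets and $\Delta$, every estimator has worst-case expected error at least $cn^{-1/(4r)}$.*

For such classes the minimax rate is $n^{-1/4}$ when $p=2,3$ and $n^{-1/8}$ when $p=4,5$. The bounds differ for $p\ge6$.

None of the components excluded by A4 can be allowed in general.

**Proposition 1.** *On every clique or star with at least two nodes, there are two models with three finite attributes, satisfying A3 for some $\tau$, that have the same law and different mechanisms.*

No estimator is therefore consistent for both models on disjoint copies of such a graph.

### 4.3 A Test for Peer Influence

Consider the null hypothesis $I(k,\ell)=0$, with the order and all other effects unknown. Within the class A3, let
$$\Lambda=\max_k\log P_k(x)-\max_{k:\,I(k,\ell)=0}\log P_k(x).$$

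**Theorem 3.** *Under A3 and A4 there is a constant $C_0$ such that, for every $\alpha\in(0,1)$, rejecting when $\Lambda>C_0/\alpha$ has Type I error at most $\alpha$. Its Type II error at $k$ is at most*
$$\frac{C}{\alpha\,n\,I(k,\ell)^4}.$$
*Conversely, every level-$\alpha$ test has power at most $\alpha+1/4$ against some model with $I(k,\ell)\ge cn^{-1/4}$.*

Thus the exponent for detecting that an attribute is influential does not depend on $p$, although the exponent for learning its effects does.

## 5 Conclusion

In the acyclic linear Gaussian and finite models studied here, peer effects can be learned uniformly from one network, with neither faithfulness nor a known order. For linear models with vector attributes we found the exact cost of not knowing the order.

The results do not cover feedback or confounding across nodes, such as latent homophily [Shalizi and Thomas, 2011]. They do not recover causal relations among the attributes of a single node. The estimators search over all orders, and we make no claim of efficiency in $p$. The main open question is whether nonlinear aggregation permits deeper cancellation than linear aggregation.

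## References

- R. Ahsan, Z. Fatemi, D. Arbour, E. Zheleva. Non-parametric inference of relational dependence. UAI, 2022.
- D. Arbour, K. Marazopoulou, D. Jensen. Inferring causal direction from relational data. UAI, 2016.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- Y. Bramoullé, H. Djebbari, B. Fortin. Identification of peer effects through social networks. *J. Econometrics*, 2009.
- A. Ejaz, E. Bareinboim. Relational structural causal models. arXiv:2606.14892, 2026.
- S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti. NeurIPS, 2023.
- P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford, 1995.
- S. Lee, V. Honavar. A kernel conditional independence test for relational data. UAI, 2017.
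- S. Lee, V. Honavar. Towards robust relational causal discovery. UAI, 2019.
- M. Maier, K. Marazopoulou, D. Arbour, D. Jensen. A sound and complete algorithm for learning causal models from relational data. UAI, 2013.
- M. Negro, A. Piras, R. Ahsan, D. Arbour, E. Zheleva. Relational causal discovery with latent confounders. UAI, 2025.
- Y. Ni. Causal discovery beyond conditional independence. arXiv:2610.23543, 2026.
- J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.
- C. Shalizi, A. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.*, 2011.
- P. Spirtes, J. Zhang. A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption. *Statist. Sci.*, 2014.
- J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002.
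- C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
- J. Zhang, P. Spirtes. Strong faithfulness and uniform consistency in causal inference. UAI, 2003.

## A Proofs

All lower bounds use Le Cam's two-point method. If two laws have Kullback–Leibler divergence at most $1/8$, their total variation distance is at most $1/4$. Under one of them, any estimator then has expected error at least a constant times the distance between their parameters.

### A.1 Stability of Linear Models

**Lemma 1.** *For two models in A1, let $\varepsilon=\|\Gamma-\Gamma'\|$ and $\eta=\max_j\|\Theta_j-\Theta'_j\|$. Then $\varepsilon^{2r}\lesssim\eta$. If the models share an order, then $\varepsilon\lesssim\eta$.*

*Proof.* Put $D=\Gamma-\Gamma'$. We may assume $\varepsilon>0$ and $\eta\le1$.

*Step 1: nearly equal orders.* Comparing $\Theta_0$ and $\Theta_1$ gives $\Omega D+D^\top\Omega=O(\eta)$. Suppose $D=D_0+O(\delta)$, where $D_0$ is strictly triangular in the order of $\Gamma$. The matrix $X=\Omega^{1/2}D_0\Omega^{-1/2}$ is nilpotent, so $2\|X\|_F^2=\|X+X^\top\|_F^2$. Since $X+X^\top=O(\eta+\delta)$,
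$$\varepsilon\lesssim\eta+\delta. \tag{1}$$
Taking $\delta=0$ proves the second claim.

*Step 2: a nearly orthogonal polynomial.* Let $M(\lambda)=\Omega^{1/2}(I-\lambda\Gamma)$, define $M'$ likewise, and set
$$U(\lambda)=M'M^{-1}=\Omega'^{1/2}\Big(I+\sum_{j=1}^p\lambda^jD\Gamma^{j-1}\Big)\Omega^{-1/2}.$$
Exchanging the models gives the corresponding formula for $U^{-1}$. Consider
$$F=U-U^{-\top}=M'^{-\top}\big(\Theta'(\lambda)-\Theta(\lambda)\big)M^{-1}. \tag{2}$$
The first expression shows that $F$ has degree at most $p$. The second shows that all its coefficients are $O(\eta)$, because $M^{-1}$ and $M'^{-1}$ are polynomials with bounded coefficients.

The singular values of $F$ are $|s-1/s|$, where $s$ runs over those of $U$. Hence $\|U\|$ and $\|U^{-1}\|$ are at most $1+\|F\|$.

Let $T=K/\varepsilon$ with $K\ge2L$, so that $T\ge1$. Let $B$ be the maximum of $\|U\|$ and $\|U^{-1}\|$ on $[-T,T]$. Rescaling the interval and using the equivalence of norms on polynomials of bounded degree gives
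$$\|D\Gamma^{j-1}\|\lesssim BT^{-j}\qquad(1\le j\le p). \tag{3}$$
The case $j=1$ says $B\gtrsim K$. Fix the constant $K$ so that $B\ge2$.

Put $\theta=\eta T^{2r}$. It suffices to prove $\theta\gtrsim1$. For even $p$, (2) gives $2\le B\le1+C\theta$, and we are done.

*Step 3: odd $p$.* Now $p=2r+1$. Treating the top coefficient of $F$ separately,
$$B\le1+C\theta+CT^p\big(\|D\Gamma^{p-1}\|+\|D\Gamma'^{\,p-1}\|\big). \tag{4}$$
We show that either the lemma holds directly, or
$$T^p\|D\Gamma^{p-1}\|\lesssim\theta+B\sqrt\theta. \tag{5}$$
The same alternative then holds for $\Gamma'$. If both bounds hold, (4) and $B\ge2$ force $\theta\gtrsim1$.

Number the attributes in the order of $\Gamma$, and let $u$ be the last attribute in the order of $\Gamma'$. The only possibly nonzero block of $\Gamma^{p-1}$ is $\Gamma_{p,p-1}\cdots\Gamma_{2,1}$, in position $(p,1)$. Block column $p$ of $\Gamma$ and block column $u$ of $\Gamma'$ vanish. Comparing diagonal blocks of $\Theta_2=\Gamma^\top\Omega\Gamma$ and $\Theta_2'$ shows that block column $p$ of $D$ and block column $u$ of $\Gamma$ are $O(\sqrt\eta)$. There are four cases.

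(a) If $u=p$, block column $p$ of $D$ vanishes, and so does $D\Gamma^{p-1}$.

(b) If $u\le r$, split the product after $\Gamma_{u+1,u}\cdots\Gamma_{2,1}$. By (3),
$$\|D\Gamma^{p-1}\|\lesssim\|D\Gamma^{p-u-1}\|\sqrt\eta\lesssim BT^{u-p}\sqrt\eta .$$
This gives (5).

(c) Suppose $r<u<p$ and, for some $t\ne u$, attribute $t+1$ precedes $t$ in the order of $\Gamma'$. Then $\Gamma'_{t+1,t}=0$, so $\|\Gamma_{t+1,t}\|\le\varepsilon$. Hence $\|D\Gamma^{p-1}\|\lesssim\sqrt\eta\cdot\sqrt\eta\cdot\varepsilon$. This gives (5), since $\varepsilon T=K$.

(d) Otherwise $r<u<p$, and the two orders agree on $\{1,\dots,u\}$ and on $\{u+1,\dots,p\}$. Let $y$ be a unit vector supported on the latter attributes. There are at most $r$ of them, so $(I-\lambda\Gamma)^{-1}y$ has degree at most $r-1$. Therefore
$$|U(\lambda)\Omega^{1/2}y|^2=y^\top\Omega y+O\big(\eta(1+|\lambda|)^{2r}\big).$$
This is bounded for $|\lambda|\le\eta^{-1/(2r)}$. Bounding the linear coefficient as in (3) gives $|Dy|\lesssim\eta^{1/(2r)}$. Every nonzero block of $D$ that violates the order of $\Gamma$ lies in columns $u+1,\dots,p$. So (1) applies with $\delta=\eta^{1/(2r)}$ and proves the lemma. ∎

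### A.2 Two Nearly Equivalent Models

Identify $\mathbb R^2$ with $\mathbb C$, and write a record with $2r$ attributes as $(a,b)\in\mathbb C^r\times\mathbb C^r$. Let $J$ be the shift, with $Je_t=e_{t+1}$ and $Je_r=0$. For fixed $\rho\in(0,1)$ and $\kappa>0$, define
$$\Gamma_0=\kappa\begin{pmatrix}J&0\\0&J\end{pmatrix},\qquad \Omega_0=\begin{pmatrix}I&-\rho I\\-\rho I&I\end{pmatrix}.$$

**Lemma 2.** *For all small $\varepsilon>0$ there are models $(\Gamma,\Omega)$ and $(\Gamma',\Omega)$ within $O(\varepsilon)$ of $(\Gamma_0,\Omega_0)$, with orders $(a_1,\dots,a_r,b_1,\dots,b_r)$ and $(b_1,\dots,b_r,a_1,\dots,a_r)$, such that*
$$\|\Gamma-\Gamma'\|\asymp\varepsilon,\qquad\Theta_1=\Theta_1',\qquad\|\Theta_2-\Theta_2'\|\lesssim\varepsilon^{2r}.$$
*Constants depend on $r$, $\rho$ and $\kappa$.*

*Proof.* Multiplying both effect matrices by $\kappa$ only rescales $\lambda$, so take $\kappa=1$.

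*Step 1: a Riccati equation.* We use the linear-quadratic regulator theorem [Lancaster and Rodman, 1995]. Let $Q\succeq0$, and suppose no nonzero $x$ has $QE^jx=0$ for all $j\ge0$. Then the minimum of $\int_0^\infty(|u|^2+x^*Qx)\,dt$ subject to $\dot x=Ex+u$ is $x(0)^*Hx(0)$, where $H\succ0$ and $E^*H+HE-H^2+Q=0$.

Take $E=-\mathrm iJ$ and $Q=\varepsilon^{2r}e_re_r^*$. This gives
$$H^2-\mathrm i(J^*H-HJ)=Q. \tag{6}$$

To estimate $H$, let $Z=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{r-1})$, $y(s)=Zx(s/\varepsilon)$ and $w(s)=Zu(s/\varepsilon)/\varepsilon$. Then $\dot y=Ey+w$, and the cost becomes
$$\varepsilon\int_0^\infty\big(|Z^{-1}w|^2+|y_r|^2\big)\,ds .$$
Since $|Z^{-1}w|\ge|w|$, the case $\varepsilon=1$ bounds the integral below by $c|y(0)|^2$. The pair $(E,e_1)$ is controllable, so a control along $e_1$ drives $y$ to zero with integral at most $C|y(0)|^2$. Thus $c\varepsilon Z^2\preceq H\preceq C\varepsilon Z^2$, and
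$$\|H\|\asymp\varepsilon,\qquad\|H^{-1}Q\|\lesssim\varepsilon .$$
The matrix $\tilde J=H^{-1}J^*H$ is nilpotent. By (6), it equals $J-\mathrm iH+\mathrm iH^{-1}Q=J+O(\varepsilon)$.

*Step 2: the models.* With noise precision $\Omega_0$, set
$$\Gamma=\begin{pmatrix}J&0\\ \mathrm i\rho H&\tilde J\end{pmatrix},\qquad
\Gamma'=\begin{pmatrix}J&-\mathrm i\rho H\\0&\tilde J\end{pmatrix}.$$
Let $\alpha=(I-\lambda J)a$, $\beta=(I-\lambda\tilde J)b$ and $q=|\alpha|^2+|\beta|^2-2\rho\operatorname{Re}\alpha^*\beta$. Expanding with (6) and $\tilde J^*H=HJ$, the quadratic forms of $\Theta(\lambda)$ and $\Theta'(\lambda)$ are, respectively,
$$q-2\rho\lambda\operatorname{Re}(\mathrm i\beta^*Ha)+\rho^2\lambda^2a^*Qa,$$
$$q+2\rho\lambda\operatorname{Re}(\mathrm i\alpha^*Hb)+\rho^2\lambda^2b^*Qb.$$
Their middle terms agree, because $\beta^*Ha=b^*H\alpha$. The forms therefore differ by $\rho^2\lambda^2(a^*Qa-b^*Qb)$.

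*Step 3: coordinates.* Define $V$ by $Ve_t=\tilde J^{t-1}e_1$. Then $V=I+O(\varepsilon)$, and $\tilde JV=VJ$ because $\tilde J^r=0$. Use $V^{-1}b$ as the second group of attributes in both models. This replaces $\tilde J$ by $J$, so the models have the stated orders. It changes $\Omega_0$ by $O(\varepsilon)$ and preserves the other estimates. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Let $q$ be a quadratic polynomial with unit coefficient vector. For $R\ge1$,
$$\sum_{|\lambda_i|>R}q(\lambda_i)^2\le3R^{-4}\operatorname{tr}W^8 .$$
By A2, a large constant $R$ therefore gives $\sum_{|\lambda_i|\le R}q(\lambda_i)^2\gtrsim n$ for all such $q$.

For $|\lambda|\le R$, the matrices $\Theta(\lambda)$ and their inverses are uniformly bounded. So the divergence from the true model to any candidate, on the retained $z_i$, satisfies
$$\mathrm{KL}\gtrsim\sum_{|\lambda_i|\le R}\|\Theta(\lambda_i)-\Theta'(\lambda_i)\|_F^2\gtrsim n\eta^2 .$$
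The log-likelihood ratio of the candidate to the truth is
$$-\mathrm{KL}-\tfrac12\sum_{j=0}^2\langle\Theta'_j-\Theta_j,Y_j\rangle,\qquad
Y_j=\sum_{|\lambda_i|\le R}\lambda_i^j\big(z_iz_i^\top-\mathbb Ez_iz_i^\top\big).$$
It is nonnegative at the maximizer, so there $\eta\lesssim\max_j\|Y_j\|/n$. Independence gives $\mathbb E\|Y_j\|^2\lesssim n$, and hence $\mathbb E\eta^2\lesssim1/n$. Lemma 1 and Jensen's inequality give both upper bounds.

*Lower bound.* Take the models of Lemma 2, with $\rho$ and $\kappa$ small enough for A1. Fill unused coordinates with independent standard Gaussians. The two directed divergences sum to $\frac12\sum_i\|F(\lambda_i)\|_F^2$. By (2) and A2, this is at most
$$C\varepsilon^{4r}\sum_i(1+|\lambda_i|)^{2p}\lesssim n\varepsilon^{4r}.$$
Take $\varepsilon=cn^{-1/(4r)}$ and apply Le Cam's method. ∎

*Verification of A2 for $W=A$.* Suppose degrees are at most $\Delta$ and no component is a clique. The trace bound follows from $\|A\|\le\Delta$.

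Call a node a *center* if it has two nonadjacent neighbors. If $v$ is not a center, then $v$ and its neighbors form a clique smaller than its component. Some neighbor of $v$ has a neighbor outside this clique, and is therefore a center. So there are at least $n/(\Delta+1)$ centers.

For a center $v$ with nonadjacent neighbors $j,j'$, the entries $(j,j')$, $(v,j)$ and $(v,v)$ of $q_0I+q_1A+q_2A^2$ determine $q_2$, $q_1$ and $q_0$ in turn. Their squares sum to at least $c|q|^2$. Each entry is used by boundedly many centers, which proves A2.

### A.4 Stability of Finite Models

Assume A3 and A4. For two models, let $\psi=\log(P_{k'}/P_k)$, and let $e_v$ be the largest change in $\psi$ caused by changing $x_v$. Note that $e_v=O(1)$.

Write $\bar e_v$ for the maximum of $e_w$ over a ball around $v$. Its radius is bounded in terms of $p$ and may grow from line to line. With $\mathcal E=\sum_ve_v^2$, bounded degree gives $\sum_v\bar e_v^2\lesssim\mathcal E$. Since probabilities are at least $\tau$, changes in a mechanism and in its logarithm are comparable.

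For a set $S$ of nodes, let $K'_S=\prod_{v\in S}k'_v$. Sum out the attributes of $x_S$ in reverse order. This shows that $K'_S$ is a probability mass function in $x_S$ for all values of the other records, and that its marginal on the first $t$ attributes is $\prod_{v\in S}k_v'^{\le t}$. In particular, $k_v'^{\le t}/k_v'^{\le t-1}$ is the conditional law of $x_v^t$ given $x_S^{<t}$. Multiplying these conditional laws gives the following fact.

**(∗)** If changing a record outside $S$ changes $\log K'_S$ by at most $\delta$ for every $x_S$, then it changes $\log k'_v$ by at most $2p\delta$ for each $v\in S$.

**Lemma 3.** *If $I(k,\ell)=0$, then $I_v(k',\ell)\lesssim\sqrt{\bar e_v}$ for every node $v$.*

*Proof. Step 1: centers.* Let $v$ have nonadjacent neighbors $j,j'$, and put $S=\mathcal N(j)\cap\mathcal N(j')$. Fix all records outside $S\cup\{j,j'\}$. Let $y,y'$ be two records that differ only in attribute $\ell$. Write $K_{yz}$ for $K'_S$ when $x_j=y$ and $x_{j'}=z$, and set
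$$D_z=\log(K_{yz}/K_{y'z}).$$
Only mechanisms of nodes in $S$ involve both $x_j$ and $x_{j'}$. Those of $k$ do not involve $x_j^\ell$. So $D_z-D_{z'}$ is a mixed difference of $\psi$, and $|D_z-D_{z'}|\le2e_j$.

Mechanisms see only multisets, so $K_{yy'}=K_{y'y}$. Taking $z=y$ and $z'=y'$ gives
$$\sum_{x_S}\sqrt{K_{yy}K_{y'y'}}\ \ge\ \exp(-e_j)\sum_{x_S}K_{yy'}=\exp(-e_j).$$
Hence $\sum_{x_S}(\sqrt{K_{yy}}-\sqrt{K_{y'y'}})^2\le2e_j$. All these probabilities are at least $\tau^\Delta$, so
$$D_y+D_{y'}=\log(K_{yy}/K_{y'y'})=O(\sqrt{e_j}).$$
It follows that $D_z=O(\sqrt{e_j})$ for every $z$. Now (∗) proves the claim for $v$.

*Step 2: propagation.* Suppose distinct nodes $v$ and $h$ have a common neighbor $j$. We show that $I_v(k',\ell)\lesssim\delta$, where $\delta=I_h(k',\ell)+e_j$.

Put $S=\mathcal N(j)\setminus\{h\}$. Let $\partial$ denote the difference between setting $x_j=y$ and $x_j=y'$, with $y,y'$ as above. Since $|\partial\psi|\le e_j$,
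$$\partial\log K'_S=f+O(\delta),\qquad f=\partial\log(k_j/k'_j). \tag{7}$$
The function $f$ depends only on the records in $\mathcal N(j)$, and is symmetric in them.

Use the order of $k'$. We prove by downward induction on $t$ that $f$ changes by $O(\delta)$ when attributes after the $t$-th change. This is vacuous for $t=p$. Assume it for $t$. Exponentiating (7) and summing out those attributes of $x_S$ gives
$$f=\partial\log\prod_{w\in S}k_w'^{\le t}+O(\delta).$$
The product does not involve $x_h^t$. So $f$ changes by $O(\delta)$ with $x_h^t$, and by symmetry with the $t$-th attribute of any node in $\mathcal N(j)$. This completes the induction.

At $t=0$ the same identity gives $f=O(\delta)$. Now apply (7) and (∗).

*Step 3: all nodes.* Suppose $v$ is not a center. As shown in Appendix A.3, it has a neighbor $h$ that is a center. If $v$ has another neighbor, that node is adjacent to $h$, and Step 2 applies.

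If $v$ is a leaf, then $h$ has a neighbor $w$ of degree at least two, because the component is not a star. The bound holds at $w$ by the previous cases, and Step 2 carries it from $w$ to $v$. ∎

**Lemma 4.** *For any two models, $\|k_v-k'_v\|_\infty\lesssim\bar e_v^{\,1/2^r}$.*

*Proof.* We induct on the number of attributes, starting from the trivial case of none.

First suppose that the attributes in a set $B$ have zero influence in both models. Write $k_v=\bar k_vq_v$, where $\bar k_v$ is the marginal on the remaining attributes and $q_v$ is the conditional law of $x_v^B$. Then $\bar k$ is a model in the induced order, with probabilities at least $\tau$. Factor $k'$ in the same way.

Changing $x_v^B$ affects only the term $\log(q'_v/q_v)$ of $\psi$, so this term has oscillation at most $e_v$ in $x_v^B$. Both $q_v$ and $q'_v$ sum to one, so $|\log(q'_v/q_v)|\le e_v$. Consequently the discrepancies $e_v$ of the pair $(\bar k,\bar k')$ are $O(\bar e_v)$, and
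$$\|k_v-k'_v\|_\infty\lesssim\|\bar k_v-\bar k'_v\|_\infty+e_v .$$

If the two orders end with the same attribute, remove it in this way and apply the induction hypothesis.

Otherwise let $\ell\ne\ell'$ be the last attributes of $k$ and $k'$. By Lemma 3, both $I_v(k',\ell)$ and $I_v(k,\ell')$ are $O(\sqrt{\bar e_v})$. In every mechanism, replace the neighbors' attributes $\ell$ and $\ell'$ by fixed letters. This gives two models whose mechanisms are within $O(\sqrt{\bar e_v})$ of the originals, so their discrepancies are $O(\sqrt{\bar e_v})$. Now remove $B=\{\ell,\ell'\}$. The induction hypothesis for $p-2$ attributes gives the bound $(\sqrt{\bar e_v})^{1/2^{r-1}}$. ∎

### A.5 Upper Bounds in Theorems 2 and 3

**Lemma 5.** *$\mathrm{KL}(P_k\|P_{k'})\asymp\mathcal E$ and $\operatorname{Var}_k\psi\lesssim\mathcal E$.*

*Proof.* Generate $P_k$ attribute by attribute from independent node noises. Changing the noise at $v$ changes only records within distance $p-1$, so it changes $\psi$ by $O(\bar e_v)$. The Efron–Stein inequality bounds the variance. The bounded-differences bound on the moment generating function gives
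$$1=\mathbb E_k\exp(\psi)\le\exp(\mathbb E_k\psi+C\mathcal E).$$
Hence $\mathrm{KL}=-\mathbb E_k\psi\lesssim\mathcal E$.

For the reverse inequality, color the nodes with $\Delta^2+1$ colors so that nodes of equal color are at distance at least three. Given all other records, the records of one color class are independent under both laws.

At a node $v$, some configuration of the other records within distance two makes the conditional log-likelihood ratio oscillate by $e_v$. All single-node conditional probabilities are bounded below. So this configuration has probability at least $c$, and Pinsker's inequality gives conditional divergence at least $ce_v^2$ on it. The chain rule gives $\mathrm{KL}\gtrsim\sum e_v^2$ over the class. Average over the classes. ∎

Fix the true model $k$. As $k'$ varies, $\psi$ stays in the span of the counts of configurations $(x_v,\sigma(v))$, which has bounded dimension. Center these counts, take an $L^2(P_k)$-orthonormal basis of their span, and let $Y$ be the sum of the squared basis functions. Then $\mathbb EY\le C$. By Cauchy–Schwarz and Lemma 5, simultaneously for all $k'$,
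$$\psi\le C\sqrt{Y\mathcal E}-c\mathcal E. \tag{8}$$

*Estimation.* At $k'=\hat k$ we have $\psi\ge0$, so $\mathcal E\lesssim Y$. By Lemma 4 and convexity,
$$n\,d(\hat k,k)^{2^{r+1}}\le\sum_v\|\hat k_v-k_v\|_\infty^{2^{r+1}}\lesssim Y .$$
Jensen's inequality gives the upper bound of Theorem 2.

*Testing.* Under the null, (8) gives $\Lambda\le\sup_{k'}\psi\lesssim Y$. Markov's inequality gives level $\alpha$ for a suitable $C_0$.

Under an alternative $k$, let $k'$ maximize the likelihood over the null. If $\Lambda\le C_0/\alpha$, then $\psi\ge-C_0/\alpha$, and (8) gives $\mathcal E\lesssim Y+1/\alpha$. Lemma 3, with the models exchanged, gives $nI(k,\ell)^4\lesssim\mathcal E$. Markov's inequality applied to $Y+1/\alpha$ gives the Type II bound. ∎

### A.6 Lower Bounds in Theorems 2 and 3

*Testing.* Choose an attribute $t\ne\ell$, and nonzero functions $f,g$ on the alphabets of $t,\ell$ that each sum to zero. Normalize over $x_v$ in
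$$k_v\propto\exp\Big(\varepsilon g(x_v^\ell)\sum_{w\in\mathcal N(v)}f(x_w^t)\Big),\qquad
k'_v\propto\exp\Big(\varepsilon f(x_v^t)\sum_{w\in\mathcal N(v)}g(x_w^\ell)\Big).$$
For small $\varepsilon$ both satisfy A3, with $I(k,\ell)=0$ and $I(k',\ell)\gtrsim\varepsilon$. The exponents have the same sum over $v$. Every normalizer is $|\mathcal X|(1+O(\varepsilon^2))$, so $e_v\lesssim\varepsilon^2$. Lemma 5 gives $\mathrm{KL}\lesssim n\varepsilon^4$. Taking $\varepsilon=cn^{-1/4}$ completes Theorem 3.

*Estimation.* We transfer the models of Lemma 2, with $W=A$, to a grid.

*Step 1: a discrete bivariate law.* Let $M=4r$. Let $\mathcal G$ be the $2M+1$ Gauss–Hermite nodes, with positive weights $w$ that match the standard normal moments through order $2M$.

Consider a normal pair $(a,b)$ with means $(\mu,\mu')$ and precision $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. Let $\pi_\mu$ be the unique signed measure on $\mathcal G$ that matches the moments of $a$ through order $2M$. Define $\pi_{\mu'}$ likewise from $b$.

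Let $\mathcal P$ be the polynomials of degree at most $M$ on $\mathcal G$, with orthogonal complement $\mathcal P^\perp$ in $L^2(w)$. For $q\in\mathcal P$ and arbitrary $f$, define a signed measure $\pi$ on $\mathcal G^2$ by
$$\pi(f\otimes q)=\pi_\mu\big(f\,\mathbb E[q(b)\mid a=\cdot\,]\big),$$
$$\pi(q\otimes f)=\pi_{\mu'}\big(f\,\mathbb E[q(a)\mid b=\cdot\,]\big),$$
and by $\pi=0$ on $\mathcal P^\perp\otimes\mathcal P^\perp$. Gaussian conditional expectations preserve $\mathcal P$, so both formulas give the Gaussian expectation on $\mathcal P\otimes\mathcal P$. Thus $\pi$ is well defined.

At $\rho=\mu=\mu'=0$ we have $\pi=w\otimes w$. By continuity, $\pi$ is bounded below by a positive constant when these parameters are small. Its marginals are $\pi_\mu$ and $\pi_{\mu'}$. Both of its conditional laws match the Gaussian conditional moments through order $M$.

*Step 2: a discrete base model.* Let $g_0,g,g'$ be the Gaussian mechanisms of $(\Gamma_0,\Omega_0)$, $(\Gamma,\Omega)$ and $(\Gamma',\Omega)$. Under $g_0$, corresponding real coordinates of $a_t$ and $b_t$ form independent pairs of the above kind. Their means are $O(\kappa)$ when the neighbors lie on the grid.

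Fix $\rho$ and $\kappa$ small, and replace each pair by $\pi$. This gives a positive mechanism $k_0$ with alphabet $\mathcal G^2$ per attribute. It respects both orders. In either order, each conditional factor $k_{0,t}$ matches the moments of the corresponding factor $g_{0,t}$ through order $M$.

*Step 3: perturbation.* Factor $g=\prod_tg_t$ in its order. For conditioning values on the grid, $g_t/g_{0,t}=\exp(\varepsilon q)$, where $q$ is a quadratic polynomial in the current attribute with bounded coefficients.

Expand the exponential through the term $(\varepsilon q)^{2r-1}$. The resulting polynomial has degree below $M$. For small $\varepsilon$, the remainder has expectation $O(\varepsilon^{2r})$ under both $g_{0,t}$ and $k_{0,t}$. Hence
$$\sum k_{0,t}\,g_t/g_{0,t}=\int g_t+O(\varepsilon^{2r})=1+O(\varepsilon^{2r}).$$
Normalize these factors and multiply them, and do the same for $g'$ in its order. We obtain relational models, bounded below uniformly in $\varepsilon$, with
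$$k_v=k_0\frac{g}{g_0}\exp\big(O(\varepsilon^{2r})\big),\qquad
k'_v=k_0\frac{g'}{g_0}\exp\big(O(\varepsilon^{2r})\big).$$

By Lemma 2, the Gaussian log-likelihood ratio is
$$-\tfrac12\sum_v(Ax)_v^\top(\Theta'_2-\Theta_2)(Ax)_v .$$
Thus $e_v\lesssim\varepsilon^{2r}$, and Lemma 5 gives $\mathrm{KL}\lesssim n\varepsilon^{4r}$.

On the other hand, the part of $\log(g'/g)$ that involves both a node's record $x$ and one neighbor's record $y$ is $x^\top\Omega(\Gamma'-\Gamma)y$. Some mixed difference on the grid therefore has size at least $c\varepsilon$. Every node has a neighbor, so $d(k,k')\gtrsim\varepsilon$.

For larger alphabets, split each grid letter into equally likely copies. For odd $p$, add an independent uniform attribute. Taking $\varepsilon=cn^{-1/(4r)}$ completes Theorem 2. ∎

### A.7 Proof of Proposition 1

For a clique on $n$ nodes, let $M=I-(2/n)\mathbf 1\mathbf 1^\top$. For a star with at least two leaves and hub $h$, let $M_{vh}=1$ for each leaf $v$, with all other entries zero. In both cases $M^\top M$ is diagonal. Moreover, $(Mx)_v$ and $(M^\top x)_v$ depend only on $x_v$, the degree of $v$ and the sum over its neighbors.

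Choose a finitely supported probability measure $\nu$ with $\int e^{\theta a}\,d\nu(a)=e^{\theta^2/2}$ for each of the finitely many values $\theta=(Mb)_v$, $b\in\{\pm1\}^n$. The standard normal law satisfies these equations, so $\nu$ exists by Carathéodory's theorem. The values $\theta=\pm1$ both occur, so $\nu$ is not a point mass.

Generate three attributes in turn, independently across nodes at each stage:

1. $b_v$ is uniform on $\{\pm1\}$;
2. $a_v$ has probabilities $\nu(a_v)\exp\big(a_v(Mb)_v-(Mb)_v^2/2\big)$;
3. $b'_v\in\{\pm1\}$ has probabilities proportional to $\exp\big(b'_v(M^\top a)_v\big)$.

Since $|Mb|^2$ does not depend on $b$, the joint law is proportional to
$$\exp\big((b+b')^\top M^\top a\big)\prod_v\frac{\nu(a_v)}{\cosh\big((M^\top a)_v\big)} .$$
This is symmetric in $b$ and $b'$. Exchanging their roles therefore gives a second model with the same law. Attribute $b$ has positive influence in the first model and none in the second. ∎
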